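# On the cost of uniformly eliminating threshold quantifiers in Presburger arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantifiers "there are at least $c$" and "there are exactly $c$", applied to $\ell$-tuples, over the integers with addition and order. Habermehl and Kuske eliminate them *uniformly*, i.e., by inserting the quantified formula into a context that depends only on $c$ and $\ell$. Their context has size and quantifier depth $O(\ell\log c)$ and about $2\log c$ nested quantifier blocks.

We determine how far uniform elimination can be improved. If size is unrestricted, the optimal quantifier depth is $\ell+\sqrt{2\log_2 c}+O(1)$. If the context may also count modulo a fixed number with $\omega\ge1$ distinct prime divisors, it is $\ell+\sqrt{(2/\omega)\log_2 c}+O(1)$. A first-order context with $k$ nested blocks needs size $c^{\Omega(1/k^2)}$. For fixed $\ell$ and first-order contexts of size polynomial in $\log c$, the optimal number of nested blocks is $\Theta(\sqrt{\log c/\log\log c})$, and this is attained with linear size.

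The lower bounds concern uniform translations and not the decision problem. For the latter, in the absence of modulo-counting quantifiers, we show that doubly exponential time suffices with a number of alternations linear in the depth of the formula.

## 1. Introduction

The first-order theory of the integers with addition and order was shown decidable by Presburger [Pre30]. By Berman's theorem [Ber80], it is complete for alternating doubly exponential time with linearly many alternations. Several kinds of counting quantifiers can be added without losing decidability [Ape66, Sch05]. Among them are the quantifiers $\exists^{\ge c}$ and $\exists^{=c}$ with $c$ written in binary. Chistikov, Haase, and Mansutti [CHM22] showed that their unary versions leave the complexity essentially unchanged.

Habermehl and Kuske [HK23] extended this to quantification over tuples $\bar y=(y_1,\dots,y_\ell)$. Elaborating an idea of Göller, they replace $\exists^{\ge c}\bar y\colon\varphi$ by a first-order formula that performs a binary search among the witnesses [HK23, Lemma 3.1]. This adds $O(\ell\log c)$ to the size and to the quantifier depth, and $2\log c+O(1)$ to the block depth (the number of nested quantifier blocks). These increases are visible in their results. Their bounds for quantifier elimination get weaker when thresholds are present. Moreover, unlike in the unary case, they do not obtain a number of alternations bounded by the depth of the formula.

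Their translation never inspects $\varphi$. It amounts to a sentence with an $\ell$-ary relation symbol $R$ that expresses $|R|\ge c$. We call such a sentence a *definition* of the quantifier. With the order alone, a definition needs quantifier depth $\log c-O(1)$, by the classical game on linear orders (see [Lib04]). Addition is known not to enlarge the class of definable cardinality properties of finite sets [Lyn82, BL00]. One might therefore expect binary search to be optimal. We show that it is not, and we determine the optimum. The following holds for both $\exists^{\ge c}$ and $\exists^{=c}$.

- The least quantifier depth of a first-order definition, of any size, is
$$\ell+\sqrt{2\log c}+O(1).$$
If counting modulo a fixed number with $\omega\ge 1$ distinct prime divisors is allowed, it is $\ell+\sqrt{(2/\omega)\log c}+O(1)$. Thus one prime saves at most a constant, while every further prime saves a constant factor (Theorem 4.6).
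- A first-order definition of block depth $k$ contains more than $c^{1/(6k^2)}-1$ quantifiers. Conversely, $O(\ell+k\,c^{1/k^2})$ quantifiers suffice for block depth $O(k)$. For fixed $\ell$ and size polynomial in $\log c$, the optimal block depth is $\Theta(\sqrt{\log c/\log\log c})$. It is attained with size $O(\ell+\log c)$ where, as in [HK23], variables have size one (Theorem 4.7).

In particular, no uniform translation of polynomial size gets by with a bounded number of blocks per counting quantifier. The alternation bound left open in [HK23] is nevertheless true, and we prove it by a direct algorithm (Proposition 5.1).

The closest earlier work on the lower-bound side consists of the collapse theorems for addition. These are due to Lynch [Lyn82], Benedikt and Libkin [BL00], and Schweikardt [Sch07] and, with modulo-counting quantifiers, to Roy and Straubing [RS07] and Krebs and Sreejith [KS12]. From this work we take the idea of placing $R$ on a very sparse set and reducing to a linear order. These theorems are about expressibility. To our knowledge, matching bounds for the quantifier depth or block depth of thresholds were not known.

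The proofs have three steps.

1. We code $2^j$ witnesses by one integer that can be decoded with about $j$ quantifiers. A quantifier with $j$ further quantifiers below it can then split an interval into about $2^j$ parts instead of two. Hence $d$ quantifiers count up to about $2^{1+2+\dots+d}$.
2. We make these formulas short, using devices of Fischer and Rabin [FR74].
3. We view the elements of a non-standard model as vectors. We show that $j$ quantifiers see only the first $O(2^j)$ non-zero entries of a vector, so that the coding from the first step cannot be substantially improved.

## 2. Preliminaries

All logarithms are binary.

**The structure and the logics.** As in [HK23], $\mathcal Z$ denotes the integers with $+$, $<$, the congruences $\equiv_k$, and all constants. Terms are integer linear combinations of variables and constants. The Boolean connectives include $\leftrightarrow$, and $\forall\bar x$ abbreviates $\neg\exists\bar x\,\neg$. The formula $\exists^{(r,p)}y\colon\varphi$ states that the number of witnesses $y$ is finite and congruent to $r$ modulo $p$.

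Let $R$ be a relation symbol of arity $\ell\ge1$. The logic $\mathrm{FO}_1[R]$ is first-order logic over $\mathcal Z$ with the additional atomic formulas $R(t_1,\dots,t_\ell)$ for terms $t_i$. For $p\ge2$, the logic $\mathrm{FO}_p[R]$ also allows the unary quantifiers $\exists^{(r,p)}$ with $0\le r<p$. We write $\omega$ for the number of distinct prime divisors of $p$, with the convention $\omega=1$ for $p=1$.

**Measures.** In the *size* of a formula, integers are written in binary and variables count as one symbol. In its *weight*, integers count as one symbol too. The weight bounds the number of quantifiers. The *quantifier depth* $\mathrm{qd}$ is the maximal number of nested unary quantifiers.

Atomic formulas have *block depth* $0$. A formula $\exists x_1\dots\exists x_r\colon\beta$ with $r\ge0$ has block depth at most $k+1$ if $\beta$ is a Boolean combination of formulas of block depth at most $k$.

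**Definition 2.1.** Let $c\ge1$. A closed formula $\Theta\in\mathrm{FO}_p[R]$ *defines* $\exists^{\ge c}$ if, for all $R\subseteq\mathbb Z^\ell$, it holds in $(\mathcal Z,R)$ iff $|R|\ge c$. Definitions of $\exists^{=c}$ are analogous. A definition is *first-order* if $p=1$.

Substituting $\varphi$ for $R$ in $\Theta$ gives a formula equivalent to $\exists^{\ge c}\bar y\colon\varphi$. Our lower bounds use the correctness of $\Theta$ for finite $R$ only. They therefore hold even if the substitution has to work just for quantifier-free $\varphi$.

**Remark 2.2.** One could also allow modulo-counting quantifiers over tuples, with terms as residues and divisors of $p$ as moduli, where an $r$-tuple contributes $r$ to the quantifier depth. The rewriting in [HK23, Lemma 3.5] is independent of the quantified formula and preserves quantifier depth. Hence our results on quantifier depth also hold for this larger logic.

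## 3. Addition speeds up counting

In this section, we construct the definitions. For a finite set $P\subseteq\mathbb Z$ and $u\in P$, the *rank* $\mathrm{rk}(u)$ is the number of $v\in P$ with $v\le u$.

### 3.1. Codes for sequences of witnesses

Hashing is a familiar tool for expressing thresholds in bounded depth (cf. [FKPS85]). Here the witnesses are unbounded and multiplication is unavailable. We therefore use linear maps whose coefficients are bounded independently of the witnesses.

Fix $m\ge2$ and integers $\lambda_{j,r}$ for $j\ge1$ and $0\le r<m$, with $\lambda_{j,0}=1$. The *code* of a sequence $s=(s_0,\dots,s_{m^j-1})$ of integers is $\langle s\rangle=s_0$ if $j=0$, and otherwise
$$\langle s\rangle=\sum_{0\le r<m}\lambda_{j,r}\,\langle s^r\rangle,\qquad\text{where } s^r=(s_{mi+r})_{0\le i<m^{j-1}}.$$

**Lemma 3.1.** *Let $R\subseteq\mathbb Z^\ell$ have at least $c\ge1$ elements and let $e\ge1$.*

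(a) *There are $\mu_1,\dots,\mu_\ell\in\{0,\dots,c^2\}$ with $\mu_1=1$, and $a,b\in\mathbb Z$, such that*
$$P=\Bigl\{\sum_i\mu_iy_i\Bigm|\bar y\in R\Bigr\}\cap[a,b]\tag{1}$$
*has exactly $c$ elements.*

(b) *There are $\lambda_{j,r}\in\{0,\dots,c^{2m^e}\}$ such that coding is injective on $P^{m^j}$ for every $j\le e$.*

*Proof.* A non-zero polynomial of degree at most $N$ in each variable has a non-root with all coordinates in $\{0,\dots,N\}$. Taking products, any $N$ non-zero multilinear polynomials have a common non-root there.

(a) Choose $c$ tuples from $R$. For any two of them, the difference of the values $y_1+\sum_{i\ge2}\mu_iy_i$ is a non-zero polynomial in $\mu_2,\dots,\mu_\ell$. At a common non-root, the $c$ values are distinct. Take an interval containing them and shrink it until $|P|=c$.

(b) For sequences of length $m^e$, the coefficients of the entries $s_i$ in $\langle s\rangle$ are pairwise distinct multilinear monomials in the $\lambda_{j,r}$ with $r\ge1$. So $\langle s\rangle-\langle s'\rangle$ is a non-zero multilinear polynomial for each of the fewer than $c^{2m^e}$ pairs $s\ne s'$. Choose a common non-root.

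Injectivity for smaller $j$ follows. Indeed, a collision at length $m^{j-1}$ yields one at length $m^j$: use the colliding sequences as $s^0$ and keep the other entries equal. ∎

### 3.2. Definitions of small quantifier depth

The idea is to guess, with a single quantifier, the code of many split points, and to treat the resulting intervals recursively. The quantifiers needed for decoding occur in side branches of the formula, so they do not accumulate.

With modulo-counting quantifiers, we determine ranks modulo a large power of each available prime. This combination of Lucas' theorem and the Chinese remainder theorem is borrowed from Barrington, Beigel, and Rudich [BBR94].

**Proposition 3.2.** *For all $p,\ell,c\ge1$, the quantifiers $\exists^{\ge c}$ and $\exists^{=c}$ have definitions in $\mathrm{FO}_p[R]$ of quantifier depth at most $\ell+\sqrt{(2/\omega)\log c}+O(1)$, with an absolute constant.*

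*Proof.* It suffices to treat $\exists^{\ge c}$, since $\exists^{=c}$ is a Boolean combination of $\exists^{\ge c}$ and $\exists^{\ge c+1}$. Let $m=2$ and $e=\lceil\sqrt{(2/\omega)\log c}\,\rceil+1$.

For the moment, fix integers $\mu_i$ (with $\mu_1=1$) and $\lambda_{j,1}$, and let $a,b$ be variables. The set (1) is defined by
$$P(x)=\Bigl(a\le x\le b\ \land\ \exists y_2\dots\exists y_\ell\colon R\bigl(x-\textstyle\sum_{i\ge2}\mu_iy_i,\ y_2,\dots,y_\ell\bigr)\Bigr).$$
It is finite and satisfies $|P|\le|R|$. We count quantifier depth as if $P$ were atomic, and add $\ell-1$ at the end.

Set $S_0(x)=P(x)$ and $E_{0,0}(x,u)=(P(x)\land x=u)$. For $j\ge1$ and $0\le i<2^{j-1}$, set
$$\begin{aligned}
S_j(x)&=\exists y\colon S_{j-1}(x-\lambda_{j,1}y)\land S_{j-1}(y),\\
E_{j,2i}(x,u)&=\exists y\colon E_{j-1,i}(x-\lambda_{j,1}y,u)\land S_{j-1}(y),\\
E_{j,2i+1}(x,u)&=\exists y\colon S_{j-1}(x-\lambda_{j,1}y)\land E_{j-1,i}(y,u).
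\end{aligned}$$
These formulas have depth $j$. The formula $S_j(x)$ says that $x=\langle s\rangle$ for some $s\in P^{2^j}$, and $E_{j,i}(x,u)$ says that there is such an $s$ with $s_i=u$.

Let $\mathrm{Inj}$ be the conjunction of the formulas
$$\forall x,u,v\colon E_{j,i}(x,u)\land E_{j,i}(x,v)\to u=v$$
for $j\le e+1$ and $i<2^j$. It has depth $e+4$ and says that coding is injective.

We reserve the variable $x_j$ for codes of sequences from $P^{2^j}$ and write $x_j[i]$ for the entries. A comparison such as $x_j[h]\le x_{j+1}[i]$ abbreviates
$$\exists u,v\colon E_{j,h}(x_j,u)\land E_{j+1,i}(x_{j+1},v)\land u\le v.$$
This formula has depth $j+3$ and forces both variables to be codes. We now construct a formula $\Gamma$ of depth at most $e+5$ that, assuming $\mathrm{Inj}$, expresses $|P|\ge c$.

*The case $p=1$.* Let $N_j=\prod_{1\le i\le j}(2^i-1)\ge2^{j(j-1)/2}$. For $1\le j\le e$ and $0\le n\le N_j$, we construct $G_{j,n}(x_j)$ with two properties.

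- If $G_{j,n}(x_j)$ holds, then $x_j$ is a code and $\mathrm{rk}(x_j[2^j-1])-\mathrm{rk}(x_j[0])\ge n$.
- If $u,v\in P$ and $\mathrm{rk}(v)-\mathrm{rk}(u)=n$, then some code with first entry $u$ and last entry $v$ satisfies $G_{j,n}$.

Take $G_{1,0}=(x_1[0]\le x_1[1])$ and $G_{1,1}=(x_1[0]<x_1[1])$. For $n\le N_{j+1}$, write $n$ as a sum of $2^{j+1}-1$ numbers $n_i\in\{0,\dots,N_j\}$ and set
$$G_{j+1,n}=\bigwedge_{0\le i<2^{j+1}-1}\exists x_j\colon\ x_j[0]=x_{j+1}[i]\ \land\ x_j[2^j-1]=x_{j+1}[i+1]\ \land\ G_{j,n_i}(x_j).$$
The first property follows by adding up rank differences. For the second, choose consecutive entries whose ranks differ by $n_i$. By induction, $G_{j,n}$ has depth at most $j+3$. Since $N_e\ge2^{(e-1)^2/2}\ge c$, we can take $\Gamma=\exists x_e\colon G_{e,c-1}$.

*The case $p\ge2$.* Let $q$ be a prime divisor of $p$. Counting modulo $q$ is expressible by a disjunction over residues modulo $p$. Let $B_t$ be the least power of $q$ exceeding $2^t$, and let $A_j=B_1\cdots B_j$ with $A_0=1$.

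For $0\le j\le e$, we construct formulas $Z^q_{j,i,r}(x_{j+1})$ of depth at most $j+4$. For a code $x_{j+1}$ and $u=x_{j+1}[i]$, they express $\mathrm{rk}(u)\equiv r\pmod{A_j}$. The case $j=0$ is trivial.

For $j\ge1$, the residue of $\mathrm{rk}(u)$ modulo $A_j$ is determined by the residues of the numbers $n_t=\lfloor\mathrm{rk}(u)/A_{t-1}\rfloor$ modulo $B_t$, for $1\le t\le j$. By Lucas' theorem, $\binom{n}{q^s}\bmod q$ is the $s$-th digit of $n$ in base $q$. So $n_t\bmod B_t$ is determined by the values $\binom{n_t}{h}\bmod q$, where $h$ ranges over the powers of $q$ with $1\le h\le2^t$.

Now $n_t$ counts the elements $v\le u$ of $P$ whose rank is divisible by $A_{t-1}$. Assuming $\mathrm{Inj}$, the value $\binom{n_t}{h}$ is therefore the number of integers $x_t$ with
$$x_t[0]<\dots<x_t[h-1]=\dots=x_t[2^t-1]\le x_{j+1}[i]\ \land\ \bigwedge_{g<h}Z^q_{t-1,g,0}(x_t).$$
This formula has depth at most $j+3$. Hence $Z^q_{j,i,r}$ can be written as a Boolean combination of formulas of depth at most $j+4$. Set
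$$\Gamma=\exists x_{e+1}\colon S_{e+1}(x_{e+1})\land\bigwedge_{q\mid p\text{ prime}}Z^q_{e,0,c}(x_{e+1}).$$
This says that some rank is congruent to $c$ modulo a number exceeding $2^{\omega e^2/2}\ge c$. The ranks are $1,\dots,|P|$, so this is equivalent to $|P|\ge c$.

*Conclusion.* In both cases, let $\Theta=\exists a,b\colon\bigvee(\mathrm{Inj}\land\Gamma)$. The disjunction ranges over all coefficients within the bounds of Lemma 3.1, applied with $e+1$. If $\Theta$ holds, then $|R|\ge|P|\ge c$. The converse follows from that lemma. The quantifier depth of $\Theta$ is at most $2+(e+5)+(\ell-1)$. ∎

### 3.3. Definitions of small size and block depth

The formulas above are very large. To shorten them, we turn coefficients and indices into variables. We use two standard devices (see [FR74] and [FR79, Chapter 7]). The first is to *merge* a conjunction $\bigwedge_i\sigma(\bar t_i)$ into
$$\forall\bar y\colon\Bigl(\bigvee_i\bar y=\bar t_i\Bigr)\to\sigma(\bar y).$$
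The second is the following lemma.

**Lemma 3.3.** *Let $\alpha$ be a first-order formula without $\leftrightarrow$ in which the relation symbol $S$ occurs. One can compute in polynomial time an equivalent formula with a single occurrence of $S$, namely in a subformula $z>0\leftrightarrow S(\bar y)$, and with no other $\leftrightarrow$. Size and weight grow by a constant factor, and block depth $k$ becomes $O(k+1)$.*

*Proof.* Bring $\alpha$ into prenex form. One existential and one universal block suffice for each level of block depth. Let $\beta$ be the matrix and let $S(\bar t_1),\dots,S(\bar t_r)$ be its $S$-atoms. Let $\beta'$ result from replacing $S(\bar t_i)$ by $z_i>0$. Replace $\beta$ by
$$\exists z_1,\dots,z_r\colon\beta'\land\forall\bar y,z\colon\Bigl(\bigvee_i(\bar y=\bar t_i\land z=z_i)\to\bigl(z>0\leftrightarrow S(\bar y)\bigr)\Bigr).\qquad∎$$

Expanding this one equivalence, we can substitute a formula $\sigma$ for $S$ using only two copies of $\sigma$.

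**Proposition 3.4.** *Let $m\ge2$, $k\ge1$, and $1\le c\le m^{k^2}$. Then $\exists^{\ge c}$ and $\exists^{=c}$ have first-order definitions of block depth $O(k)$, weight $O(\ell+km)$, and size $O(\ell+k(k+m)\log m)$. In these definitions, $R$ occurs once, with variables as arguments. They can be computed in time polynomial in the size bound.*

*Proof.* We first define $\exists^{\ge c}$ for all $c\le m^{k^2}+1$. Let $K=m^k$. The *parameters* $a$, $b$, $\mu_i$, and $\lambda_{j,r}$ for $j\le k+1$ are now variables.

*Multiplication.* Following [FR74], we construct formulas $M_j(w,x,y)$ that always imply $y=wx$ and are equivalent to it for $0\le w\le2^{m^j}$. (For the use of wide blocks to save alternations, cf. [Für82].)

Let $M_0=\bigvee_{0\le i\le2}(w=i\land y=ix)$. The formula $M_{j+1}$ asserts the existence of $\beta,d_i,s_i,t_i,z_i$ with $s_0=t_0=0$, $s_{m+1}=w$, $t_{m+1}=y$, and
$$\bigwedge_{0\le i\le m}M_j(\beta,s_i,s_{i+1}-d_i)\land M_j(d_i,x,z_i)\land M_j(\beta,t_i,t_{i+1}-z_i).$$
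These conditions give $t_i=s_ix$ for all $i$, and hence $y=wx$. Conversely, for $0\le w\le2^{m^{j+1}}$, take $\beta=2^{m^j}$ and let $d_0,\dots,d_m$ be the digits of $w$ in base $\beta$, most significant first.

We merge the copies of $M_j$ in each step. Then $M=M_{3k+4}$ has size $O(km)$ and block depth $O(k)$. Since
$$\log c^{2m^{k+1}}\le4k^2\cdot\log m\cdot m^{k+1}\le m^{3k+4},$$
it handles all coefficients that Lemma 3.1 provides for $e=k+1$.

*Decoding.* Let
$$P(x)=\Bigl(a\le x\le b\land\exists\bar y,\bar z\colon R(\bar y)\land x=\textstyle\sum_iz_i\land\bigwedge_iM(\mu_i,y_i,z_i)\Bigr).$$
Set $E_0(x,i,u)=\bigl(P(x)\land(i=0\to u=x)\bigr)$. For $j\ge1$, the formula $E_j(x,i,u)$ asserts the existence of $y_r,z_r,i_r$ for $0\le r<m$ such that $x=\sum_rz_r$ and
$$\bigwedge_{0\le r<m}M(\lambda_{j,r},y_r,z_r)\land(i\equiv_mr\to i=mi_r+r)\land E_{j-1}(y_r,i_r,u).$$
Again we merge the copies of $E_{j-1}$. Two facts follow by induction on $j$.

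- For arbitrary parameters, $P$ defines a finite set with $|P|\le|R|$. Moreover, $E_j(x,i,u)$ and $0\le i<m^j$ imply $u\in P$.
- For the parameters from Lemma 3.1, $P$ defines the set (1). Moreover, $E_j(x,i,u)$ holds iff $x=\langle s\rangle$ for some $s\in P^{m^j}$ that satisfies $s_i=u$ in case $0\le i<m^j$. (For "if", choose $i_r=-1$ whenever $i\not\equiv_mr$.)

Let $E=E_{k+1}$ and note that $K<m^{k+1}$. Set
$$\mathrm{Inj}=\forall x,i,u,v\colon0\le i\le K\land E(x,i,u)\land E(x,i,v)\to u=v.$$

*Counting.* Let $D_0(u,v,n)=(0\le n\le1\land u+n\le v)$, and let $D_{t+1}(u,v,n)$ be
$$\begin{aligned}\exists x\colon\ &E(x,0,u)\land E(x,K,v)\land\forall i\colon\bigl(0\le i<K\to\exists u',v',n'\colon\\
&E(x,i,u')\land E(x,i+1,v')\land Kn'\le n+i<Kn'+K\land D_t(u',v',n')\bigr).\end{aligned}$$
The numbers $n_i=\lfloor(n+i)/K\rfloor$ for $0\le i<K$ add up to $n$. So, assuming $\mathrm{Inj}$ and $u,v\in P$, induction shows that $D_t(u,v,n)$ implies $\mathrm{rk}(v)-\mathrm{rk}(u)\ge n$.

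If $0\le n\le K^{t+1}$, then $0\le n_i\le K^t$. So, for the parameters from Lemma 3.1, $D_t(u,v,n)$ holds whenever $0\le n=\mathrm{rk}(v)-\mathrm{rk}(u)\le K^t$: in the induction step, choose consecutive entries whose ranks differ by $n_i$.

We have $c-1\le K^k$, and $D_k(u,v,n)$ forces $u,v\in P$. Hence the existential closure of $\mathrm{Inj}\land D_k(u,v,c-1)$ defines $\exists^{\ge c}$.

*The bounds.* With $E$ regarded as atomic, $\mathrm{Inj}\land D_k(u,v,c-1)$ has weight $O(k)$ and size $O(k^2\log m)$. With $M$ regarded as atomic, $E$ has weight $O(\ell+km)$ and size $O(\ell+km\log m)$. Both have block depth $O(k)$.

Using Lemma 3.3, substitute first for $E$ and then for $M$, and take the existential closure. For $\exists^{=c}$, combine the definitions for $c$ and $c+1$. Finally, apply the lemma to $R$. As the lemma is used a bounded number of times, the claimed bounds follow. ∎

**Corollary 3.5.** *For $c\ge4$, both quantifiers have first-order definitions of size $O(\ell+\log c)$ with $O(\ell+\sqrt{\log c})$ quantifiers. They also have first-order definitions of size $O(\ell+\log c)$ and block depth $O(\sqrt{\log c/\log\log c})$.*

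*Proof.* Let $k=\lceil\sqrt{\log c/\log m}\,\rceil$, with $m=2$ and $m=\lceil(\log c)^{1/3}\rceil$, respectively. ∎

Since $R$ occurs only once, these definitions can be applied to nested quantifiers. Thus all threshold- and exact-counting quantifiers of a formula can be removed with a linear increase in size. The bound from [HK23] is quadratic in the worst case.

## 4. Matching lower bounds

Fix $p\ge2$, $\ell\ge1$, and $m\ge1$. We treat quantifier depth and block depth together, using the following classes of formulas from $\mathrm{FO}_p[R]$.

- $\mathcal L_0$ consists of the formulas of quantifier depth less than $\ell$.
- $\mathcal L_j$ consists of the Boolean combinations of formulas $\exists y_1\dots\exists y_s\colon\varphi$ with $0\le s\le m$ and formulas $\exists^{(r,p)}y\colon\varphi$, where $\varphi\in\mathcal L_{j-1}$.

**Proposition 4.1.** *If a formula from $\mathcal L_k$ defines $\exists^{\ge c}$ or $\exists^{=c}$, even on finite relations only, then*
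$$c<p^{5k}(m+1)^{\omega k(k+1)/2}.$$

The proof is given in Section 4.4, after three lemmas.

### 4.1. An excursion into non-standard models

Let $\alpha=2^{1/\ell}$ and $F=\mathbb Q(\alpha)\subseteq\mathbb R$, a field of dimension $\ell$ over $\mathbb Q$. For $n\ge0$, let $H$ be the $F$-vector space with basis $\varepsilon_0,\dots,\varepsilon_{n+1}$. We call the indices *positions*. A vector is positive if its first non-zero entry is positive.

Order $G=H\times\mathbb Z$ lexicographically. Interpret the constant $z$ as $(0,z)$, and evaluate congruences in the second component. Then $G$ is a $\mathbb Z$-group and hence elementarily equivalent to $\mathcal Z$ [Pre30]. We equip it with the relation
$$R=\bigl\{\bigl((\varepsilon_i,0),(\alpha\varepsilon_i,0),\dots,(\alpha^{\ell-1}\varepsilon_i,0)\bigr)\bigm|1\le i\le n\bigr\},$$
which has $n$ elements.

Bounded subsets of $G$ may be infinite, so the modulo-counting quantifiers need an interpretation. Let $\psi\in\mathrm{FO}_p[R]$ and $s\ge0$. Replace every atom $R(\bar t)$ by $\bigvee_{1\le i\le s}\bar t=\bar u_i$ with new variables $\bar u_i$. Over $\mathcal Z$, the result is equivalent to a quantifier-free formula $\psi^{(s)}$ [HK23, Theorem 4.9]. For a relation on $G$ with $s$ elements, we *define* the truth value of $\psi$ as that of $\psi^{(s)}$, with the $\bar u_i$ enumerating the relation.

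By elementary equivalence, this is independent of all choices, and atoms, connectives, and $\exists$ have their usual meaning. For the same reason, a definition that is correct for finite relations on $\mathbb Z$ is correct for finite relations on $G$.

It remains to describe the meaning of $\exists^{(r,p)}$. For $X\subseteq G$ and $h\in H$, let $X_h=\{z\in\mathbb Z\mid(h,z)\in X\}$ be the *fibre* over $h$. For $Z\subseteq\mathbb Z$, let $\chi(Z)\in\mathbb Z/p\mathbb Z$ be the eventual value of $|Z\cap[-N!,N!)|\bmod p$ as $N\to\infty$, if it exists.

**Lemma 4.2.** *Fix a finite relation on $G$ and values for the other free variables, and let $X\subseteq G$ be the set of witnesses $y$ for $\varphi$. If $X$ is unbounded, then $\exists^{(r,p)}y\colon\varphi$ is false. If $X$ is bounded, then all $\chi(X_h)$ exist, all but finitely many vanish, and the formula holds iff $\sum_{h\in H}\chi(X_h)=r$.*

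*Proof.* The first claim transfers from $\mathcal Z$. Let $X$ be bounded. The following facts also transfer from $\mathcal Z$.

- For every $b\in G$, there is a unique residue $\gamma(b)$ such that $\exists^{(\gamma(b),p)}y\colon y<b\land\varphi$ holds.
- The difference $\gamma(b+1)-\gamma(b)$ is $1$ for $b\in X$ and $0$ otherwise.
- For $b$ below $X$, we have $\gamma(b)=0$. For $b$ above $X$, we have $\gamma(b)=r$ iff $\exists^{(r,p)}y\colon\varphi$ holds.

Each set $\gamma^{-1}(i)$ is defined by a quantifier-free formula with parameters. Hence there are $N_0\ge1$ and a finite non-empty set $B\subseteq G$ such that $\gamma(b)=\gamma(b')$ whenever $b\le b'$, $b\equiv_{N_0}b'$, and $[b,b']\cap B=\emptyset$.

So the values $\gamma^\pm(h)=\gamma(h,\pm N!)$ are independent of $N$ for large $N$, and $\chi(X_h)=\gamma^+(h)-\gamma^-(h)$. Let $h_1<\dots<h_s$ be the first components of the elements of $B$. For all other $h$, we get $\chi(X_h)=0$. Furthermore, $\gamma^-(h_1)=0$ and $\gamma^+(h_i)=\gamma^-(h_{i+1})$, and $\gamma^+(h_s)$ is the value of $\gamma$ above $X$. The sum therefore telescopes to this value. ∎

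### 4.2. Heads of vectors

For $v\in H$ and $K\ge1$, let $\rho_K(v)$ be the position of the $K$-th non-zero entry of $v$, or $\infty$ if there is none. The *head* $\mathrm{hd}_K(v)$ results from $v$ by setting all entries after position $\rho_K(v)$ to zero.

We compare the structures $(G,R)$ and $(G',R')$ obtained from numbers $n$ and $n'$. A *matching* is an order-preserving bijection $\pi\colon D\to D'$ between sets of positions with $0,n+1\in D$ and $0,n'+1\in D'$. It acts linearly on the vectors supported in $D$, by $\varepsilon_i\mapsto\varepsilon_{\pi(i)}$.

Let $f\colon V\to V'$ be an $F$-linear bijection between subspaces of $H$ and $H'$. The pair $(\pi,f)$ is *$K$-good* if, for all $v\in V$,
$$\operatorname{supp}\mathrm{hd}_K(v)\subseteq D\qquad\text{and}\qquad\mathrm{hd}_K(f(v))=\pi(\mathrm{hd}_K(v)).$$
This notion is symmetric in the two structures and is preserved when $K$ decreases. It implies that $f$ preserves the order and the entry at position $0$.

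Adding one vector to $V$ creates infinitely many new heads. The next lemma shows that copying a single, well-chosen head takes care of all of them. For a subspace $W\supseteq V$, a *$K$-greedy basis* of $W$ over $V$ is obtained by successively choosing
$$w_i\in W\setminus(V+Fw_1+\dots+Fw_{i-1})\quad\text{with }\rho_K(w_i)\text{ maximal},$$
until $W$ is exhausted.

**Lemma 4.3.** *Let $w_1,\dots,w_s$ be a $K$-greedy basis of $W$ over $V$, and let $(\pi,f)$ be $L$-good with $L>(s+1)(K-1)$. Let $\pi^+$ be a matching that extends $\pi$ and whose domain contains the supports of all $\mathrm{hd}_K(w_i)$. Extend $f$ linearly to $W$ by $f^+(w_i)=\pi^+(\mathrm{hd}_K(w_i))$. Then $f^+$ is injective and $(\pi^+,f^+)$ is $K$-good.*

*Proof.* Let $w=v+\sum_ia_iw_i$ with $v\in V$, and let $\theta=\rho_K(w)$. If $a_i\ne0$, then $w$ was a candidate when $w_i$ was chosen, so $\theta\le\rho_K(w_i)$.

Hence $w$ and all $a_iw_i$ have at most $K-1$ non-zero entries before position $\theta$. Consequently, $v$ has at most $(s+1)(K-1)<L$ such entries, i.e., $\theta\le\rho_L(v)$. The vector
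$$\hat w=\mathrm{hd}_L(v)+\sum_ia_i\,\mathrm{hd}_K(w_i)$$
is therefore supported in the domain of $\pi^+$ and agrees with $w$ at all positions up to and including $\theta$. In particular, $\mathrm{hd}_K(\hat w)=\mathrm{hd}_K(w)$. Moreover,
$$f^+(w)=\pi^+(\hat w)+\bigl(f(v)-\mathrm{hd}_L(f(v))\bigr).$$
If $\rho_L(v)=\infty$, the second summand is zero. Otherwise, $\theta$ is finite and the second summand is supported strictly after the position $\pi(\rho_L(v))\ge\pi^+(\theta)=\rho_K(\pi^+(\hat w))$. In both cases,
$$\mathrm{hd}_K(f^+(w))=\mathrm{hd}_K(\pi^+(\hat w))=\pi^+(\mathrm{hd}_K(w)).$$
This also shows $f^+(w)\neq0$ for $w\neq0$. ∎

### 4.3. Gaps between positions

Let $K_j=3(m+1)^j-1$. Then $K_0=2$ and $K_j=(m+1)K_{j-1}+m$.

For $j\ge1$, let $T_j=p\cdot\prod_qq^{a_q}$. Here $q$ ranges over the prime divisors of $p$, and $q^{a_q}$ is the least power of $q$ that is at least $6(m+1)^j$. Since $2^\omega\le p$, we have
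$$T_j\le p^2\,6^\omega(m+1)^{\omega j}\le p^5(m+1)^{\omega j}.$$
With $Q_0=1$ and $Q_j=T_1\cdots T_j$, this gives
$$Q_k\le p^{5k}(m+1)^{\omega k(k+1)/2}.\tag{2}$$

For positive integers, write $a\sim_ja'$ if $a=a'$, or if $a,a'\ge Q_j$ and $a\equiv a'\pmod{Q_j}$. The *gaps* of a set of positions are the differences of its consecutive elements. A matching $\pi\colon D\to D'$ is *$j$-balanced* if corresponding gaps of $D$ and $D'$ are $\sim_j$-equivalent.

Let $j\ge1$ and let $S$ be a set of at most $mK_{j-1}$ positions outside $D$. Its *type* records

- the number of elements of $S$ between any two consecutive elements of $D$, and
- the sequence of $\sim_{j-1}$-classes of the gaps of $D\cup S$.

Types of sets $S'$ outside $D'$ are defined likewise. Thus $S$ and $S'$ have the same type iff $\pi$ extends to a $(j-1)$-balanced matching $D\cup S\to D'\cup S'$.

**Lemma 4.4.** *Let $j\ge1$ and let $\pi$ be $j$-balanced. For each type, the numbers of sets $S$ and of sets $S'$ of this type are congruent modulo $p$. If one of them is zero, so is the other.*

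*Proof.* Both numbers are products with one factor for each gap of $D$ or $D'$. Consider corresponding gaps $a\ne a'$. The factor for $a$ counts the ways of writing $a=a_1+\dots+a_s$ with each $a_i$ in a prescribed $\sim_{j-1}$-class. Here $s\le mK_{j-1}+1\le3(m+1)^j$.

Let $Q=Q_{j-1}$. Each class is a singleton or an infinite progression with difference $Q$, and its minimum is less than $2Q$. So the sum $\sigma$ of the minima satisfies $\sigma<2sQ\le Q_j\le a,a'$.

Let $h$ be the number of infinite classes among the $s$ prescribed ones. If $h=0$ or $Q\nmid a-\sigma$, both factors are zero. Otherwise, they are the positive numbers
$$\binom{N+h-1}{h-1}\quad\text{and}\quad\binom{N'+h-1}{h-1},\qquad\text{where } N=\frac{a-\sigma}Q,\quad N'=\frac{a'-\sigma}Q.$$
Note that $N\equiv N'\pmod{T_j}$. For $1\le i<h$, the number $\binom{T_j}i=\frac{T_j}i\binom{T_j-1}{i-1}$ is divisible by $p$, since $i<q^{a_q}$ for all primes $q\mid p$. By Vandermonde's identity, $\binom{x}{h-1}\bmod p$ therefore has period $T_j$ in $x$. So the two factors are congruent. ∎

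### 4.4. Proof of the lower bound

A *$j$-pair* is a $K_j$-good pair $(\pi,f)$ in which $\pi$ is $j$-balanced. We let $f$ act on $V\times\mathbb Z$ by $f(v,z)=(f(v),z)$.

**Lemma 4.5.** *Let $(\pi,f)$ be a $j$-pair, $\psi(\bar x)\in\mathcal L_j$, and $\bar g$ a tuple from $V\times\mathbb Z$. Then $\psi(\bar g)$ holds in $(G,R)$ iff $\psi(f(\bar g))$ holds in $(G',R')$.*

*Proof.* We use induction on $j$.

*The case $j=0$.* Let $R_V\subseteq R$ consist of the tuples whose index $i$ satisfies $\varepsilon_i\in V$. Suppose that the first components of the arguments of a formula $\varphi$ lie in a $\mathbb Q$-subspace $W\supseteq V$ with
$$\dim_{\mathbb Q}(W/V)+\mathrm{qd}(\varphi)<\ell.$$
We claim that $\varphi$ has the same truth value for $R$ and for $R_V$.

The first components of all term values lie in $W$. If the arguments of an $R$-atom evaluate to the $i$-th tuple of $R$, then $F\varepsilon_i\subseteq W$. As $F\varepsilon_i$ has dimension $\ell$ over $\mathbb Q$, it meets $V$ non-trivially. Since $V$ is an $F$-space, we get $\varepsilon_i\in V$. This settles atomic formulas.

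For a quantified formula, a potential witness increases $\dim_{\mathbb Q}W$ by at most one. So, by induction, the sets of witnesses for $R$ and $R_V$ agree. They determine the truth value, by Lemma 4.2 in the case of modulo counting. This proves the claim.

Since $(\pi,f)$ is $2$-good, $\varepsilon_i\in V$ implies $f(\varepsilon_i)=\varepsilon_{\pi(i)}$, and symmetrically. So $f$ maps $R_V$ onto $R'_{V'}$. It is also an isomorphism between the substructures $V\times\mathbb Z$ and $V'\times\mathbb Z$ of $G$ and $G'$. Hence it preserves the quantifier-free formula $\psi^{(|R_V|)}$. Together with the claim, applied on both sides, this settles $j=0$.

Now let $j\ge1$ and $K=K_{j-1}$. Boolean combinations are immediate.

*Existential blocks.* Let $W\supseteq V$ be an $F$-subspace with $\dim_F(W/V)\le m$. The $K$-heads of a $K$-greedy basis involve at most $mK$ positions. By Lemma 4.4, $\pi$ extends to a $(j-1)$-balanced matching that covers these positions. By Lemma 4.3, $(\pi,f)$ extends to a $(j-1)$-pair whose linear map has domain $W$.

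Let $W$ be generated by $V$ and the first components of witnesses for the block. By the induction hypothesis, the images of these witnesses are witnesses in $(G',R')$. The converse is symmetric.

*Modulo counting.* Let $\psi=\exists^{(r,p)}y\colon\varphi$, and let $X\subseteq G$ and $X'\subseteq G'$ be the two sets of witnesses. By the induction hypothesis,
$$X_h=X'_{f^+(h)}\tag{3}$$
for every $(j-1)$-pair $(\pi^+,f^+)$ extending $(\pi,f)$ and every $h$ in the domain of $f^+$.

The set $X$ is bounded iff the entries at position $0$ of the vectors $h$ with $X_h\ne\emptyset$ are bounded. As just shown, every $h$ lies in the domain of some extension $f^+$, and $f^+$ preserves that entry. By (3) and symmetry, $X$ is bounded iff $X'$ is. In view of Lemma 4.2, we may assume that both are bounded, and we have to prove
$$\sum_{h\in H}\chi(X_h)=\sum_{h'\in H'}\chi(X'_{h'}).\tag{4}$$
Call $h$ *sparse* if $h=v+w$ with $v\in V$ and $|\operatorname{supp}w|\le K$. Sparse vectors of $H'$ are defined likewise.

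*Only sparse vectors contribute to (4).* Let $h$ not be sparse. Every vector in $h+V$ then has more than $K$ non-zero entries. Its $K$-head is thus unchanged if we add $\tau\varepsilon_{n+1}$ with $\tau\in F$.

Choose $w\in h+V$ with $\rho_K(w)$ maximal, and a $(j-1)$-balanced extension $\pi^+$ of $\pi$ that covers the support of $\mathrm{hd}_K(w)$. For every $\tau$, the vector $w+\tau\varepsilon_{n+1}$ is a $K$-greedy basis of $V+F(h+\tau\varepsilon_{n+1})$ over $V$. Lemma 4.3 gives a $(j-1)$-pair that maps $h+\tau\varepsilon_{n+1}$ to
$$f(h-w)+\pi^+(\mathrm{hd}_K(w)).$$
This image does not depend on $\tau$. By (3), infinitely many fibres of $X$ equal $X_h$. Lemma 4.2 now yields $\chi(X_h)=0$. The same argument applies in $H'$.

*The sparse vectors contribute equally.* Since $K_j>2K$, every $u\in V$ with at most $2K$ non-zero entries satisfies
$$\operatorname{supp}u\subseteq D\qquad\text{and}\qquad f(u)=\pi(u).\tag{5}$$
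If $h=v+w=\tilde v+\tilde w$ are two representations of a sparse vector, then (5) applies to $u=w-\tilde w$. Hence the set $\operatorname{supp}w\setminus D$ depends on $h$ only. For a set $S$ of at most $K$ positions outside $D$, let $Y_S$ consist of the sparse vectors for which this set is $S$, and let
$$\Sigma(S)=\sum_{h\in Y_S}\chi(X_h).$$
Define $Y'_{S'}$ and $\Sigma'(S')$ likewise.

Let $S$ and $S'$ have the same type, and let $\pi^+$ be the corresponding extension of $\pi$. By (5), the map
$$v+w\mapsto f(v)+\pi^+(w)$$
from $Y_S$ to $Y'_{S'}$ is well defined. By symmetry, it is a bijection.

This bijection preserves fibres. If $w\in V$, it maps $v+w$ to $f(v+w)$, and (3) applies. If $w\notin V$, then $\rho_{K+1}(w)=\infty$, so $w$ is a $(K+1)$-greedy basis of $V+Fw$ over $V$. As $K_j>2K$, Lemma 4.3 applies with $K+1$ in place of $K$. It gives a $(j-1)$-pair with $f^+(w)=\pi^+(w)$, and (3) applies again.

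Thus $\Sigma(S)=\Sigma'(S')$ whenever $S$ and $S'$ have the same type. By Lemma 4.4, the same types occur on both sides, so this value depends on the type only. By the same lemma, each type occurs equally often modulo $p$ on both sides. Summing over the types proves (4). ∎

*Proof of Proposition 4.1.* Suppose $c\ge Q_k$. Let $n=c-1$ for $\exists^{\ge c}$ and $n=c$ for $\exists^{=c}$, and let $n'=n+Q_k$. The definition distinguishes $(G,R)$ from $(G',R')$.

But $n+1\sim_kn'+1$. So the matching with domain $\{0,n+1\}$ and the linear map with domain $\{0\}$ form a $k$-pair. This contradicts Lemma 4.5. Hence $c<Q_k$, and (2) completes the proof. ∎

Combining the two sections gives our main results.

**Theorem 4.6.** *Fix $p\ge1$. For all $\ell,c\ge1$, the least quantifier depth of a definition of $\exists^{\ge c}$ for $\ell$-tuples in $\mathrm{FO}_p[R]$ is*
$$\ell+\sqrt{(2/\omega)\log c}+O(1),$$
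*where the error term is bounded in absolute value by a constant depending only on $p$. The same holds for $\exists^{=c}$.*

*Proof.* The upper bound is Proposition 3.2. For the lower bound, we may assume $p\ge2$, since $\mathrm{FO}_1[R]\subseteq\mathrm{FO}_2[R]$ and both have $\omega=1$.

Let $m=1$ and consider a definition of quantifier depth $d$. By Proposition 4.1, it is not in $\mathcal L_0$, so $d\ge\ell$. It belongs to $\mathcal L_k$ for $k=d-\ell+1$. Hence
$$\log c<5k\log p+\frac{\omega k(k+1)}2\le\frac\omega2\Bigl(k+\frac12+5\log p\Bigr)^2,$$
which gives $d>\ell+\sqrt{(2/\omega)\log c}-\frac32-5\log p$. ∎

**Theorem 4.7.** *The following holds for first-order definitions of $\exists^{\ge c}$ and of $\exists^{=c}$ for $\ell$-tuples.*

(a) *Every definition of block depth $k$ contains more than $c^{1/(6k^2)}-1$ quantifiers.*

(b) *For every $k\ge1$, there is a definition of block depth $O(k)$ with $O(\ell+k\,c^{1/k^2})$ quantifiers.*

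(c) *For fixed $\ell$ and $c\to\infty$, definitions of size polynomial in $\log c$ need block depth $\Omega(\sqrt{\log c/\log\log c})$. This order of growth is attained with size $O(\ell+\log c)$.*

*Proof.* (a) A definition of block depth $k$ with $m$ quantifiers has $k,m\ge1$ and belongs to $\mathcal L_k$ for this $m$ and $p=2$. Proposition 4.1 gives
$$c<32^k(m+1)^{k(k+1)/2}\le(m+1)^{6k^2}.$$

(b) Apply Proposition 3.4 with $m=\max\{2,\lceil c^{1/k^2}\rceil\}$.

(c) By (a), polynomial size implies $\log c=O(k^2\log\log c)$. The upper bound is Corollary 3.5. ∎

## 5. Alternations in the decision procedure

By Theorem 4.7, a uniform first-order translation of polynomial size cannot bound the block depth in terms of the depth of the original formula. An alternating machine with doubly exponential time, however, can simply guess $c$ witnesses. It needs the translation only to bound their size. This extends the alternation bound of [CHM22] from unary to non-unary quantifiers.

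**Proposition 5.1.** *Let $\varphi$ be a closed formula over $\mathcal Z$ of size $n$, built with $\exists$ and with the quantifiers $\exists^{\ge c}$ and $\exists^{=c}$ for tuples. Suppose that at most $d\ge1$ quantifiers are nested, where a tuple counts once. Then an alternating Turing machine decides $\varphi$ in time $2^{2^{O(n)}}$ with $O(d)$ alternations.*

*Proof.* We use the following consequence of [HK23, Corollary 5.2]. For first-order formulas $\beta(x,\bar z)$ of size $O(n)$, there is a bound $B=2^{2^{2^{O(n)}}}$ with this property: if $\exists x\colon\beta(x,\bar z)$ holds and all $|z_i|\le N$ with $N\ge1$, then there is a witness with $|x|\le BN$.

Regard $\exists$ as $\exists^{\ge1}$. Consider a subformula $\exists^{\ge c}\bar y\colon\psi$ or $\exists^{=c}\bar y\colon\psi$ with free variables $\bar z$, and let $c'\in\{c,c+1\}$. By the observation after Corollary 3.5, the formula
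$$\exists^{\ge c'}\bar y\colon\ \psi\land\bigwedge_i-x\le y_i\le x$$
is equivalent to a first-order formula $\beta(x,\bar z)$ of size $O(n)$. So if $\psi$ has at least $c'$ witnesses and all $|z_i|\le N$, then it has $c'$ witnesses with entries in $[-BN,BN]$. By induction, the quantifiers at nesting level $i$ can be restricted to $[-B^i,B^i]$.

To verify $\exists^{\ge c'}\bar y\colon\psi$, the machine guesses $c'$ distinct tuples in this range, chooses one universally, and verifies $\psi$. Refutation is dual. A formula $\exists^{=c}\bar y\colon\psi$ is treated as a Boolean combination of two threshold formulas. For a Boolean combination, the machine guesses the truth values of its constituents, checks that they give the required value, and universally chooses one of them to verify or refute.

Each nesting level costs $O(1)$ alternations and time polynomial in $2^n\log B$. ∎

Note that this algorithm uses the size of $\varphi$, which a uniform translation may not do. Theorems 4.6 and 4.7 make no claim about translations that depend on the quantified formula.
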